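\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\perm}{\mathrm{perm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TP}{\mathrm{TP}_2}
\newcommand{\re}{\operatorname{Re}}

\title{A Deterministic FPTAS for Permanents of Totally Positive Matrices\\ and Implications for Profile Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of computing the likelihood of a profile, that is, the probability that $n$ samples from a given discrete distribution have a given multiset of frequencies. Anari, Charikar, Shiragur and Sidford approximated it within a factor $\exp(O(\sqrt n\log n))$ in deterministic polynomial time, using the Bethe and Sinkhorn permanents of low rank matrices. We give a deterministic fully polynomial time approximation scheme (FPTAS): the factor is $1+\epsilon$, and the running time is polynomial in the input size and $1/\epsilon$.

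More generally, we give an FPTAS for the permanent of every non-negative matrix whose $2\times2$ minors are non-negative. We make no assumption on the rank, the density, the expansion or the range of the entries. As consequences we obtain FPTASs for monomial symmetric polynomials at non-negative points, for perfect matchings in monotone bipartite graphs, and for Mallows models with Spearman's distances at every temperature. The proof shows that, after a suitable scaling, such a matrix splits into blocks of logarithmic effective rank, each of which can be replaced by a sparse polynomial.
\end{abstract}

\section{Introduction}

Many properties of a discrete distribution, such as its entropy and its support size, do not depend on the names of the symbols. To estimate them from a sample it is enough to know the \emph{profile} of the sample, the multiset of its frequencies. Orlitsky et al.~\cite{OSS04} proposed to fit the distribution under which the observed profile is most likely. This \emph{profile maximum likelihood} (PML) distribution gives a single plug-in estimator that is sample optimal for many properties over a wide range of accuracies \cite{ADOS17,HS21}.

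The approach raises two computational problems: to evaluate the likelihood of a profile, and to maximize it. Evaluation is already difficult, because the likelihood sums over all ways of matching probabilities to frequencies. Up to an explicit factor it is the permanent of the matrix $(p_i^{f_j})$, where the $p_i$ are the probabilities and the $f_j$ are the frequencies.

Anari, Charikar, Shiragur and Sidford \cite{ACSS21} proved that the Bethe and scaled Sinkhorn permanents are within a factor $\exp(O(k\log(N/k)))$ of the permanent for $N\times N$ matrices of non-negative rank $k$. With $n$ samples one has $k=O(\sqrt n)$, and they obtained deterministic $\exp(O(\sqrt n\log n))$-approximations for both problems. They also showed that their bound in terms of rank is tight. With randomness, every non-negative permanent can be approximated within $1+\epsilon$ in polynomial time \cite{JSV04}, and removing the randomness in general is a long-standing open problem. This leaves the question: \emph{does the profile matrix have some structure, other than its rank, that allows a deterministic $(1+\epsilon)$-approximation in polynomial time?}

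We show that it does. Once the probabilities and the frequencies are sorted, every $2\times2$ minor of $(p_i^{f_j})$ is non-negative. Such matrices are called \emph{totally positive of order two}, or $\TP$ \cite{Kar68}. Our main result is a deterministic FPTAS for the permanent of every $\TP$ matrix.

This class contains much more than profile matrices. It contains the likelihood matrix of every one-parameter exponential family, and every matrix $\exp(-\psi(x_i-y_j))$ with $\psi$ convex and $x,y$ sorted. It also contains the adjacency matrices of monotone bipartite graphs, whose perfect matchings arise in permutation tests for truncated data \cite{DGH01,DJM17}. A $\TP$ matrix can have full rank, zero entries and an exponential range of weights, and it can be dense in some places and sparse in others.

Our result settles the deterministic approximability of the evaluation problem. It does not give a better guarantee for global maximization. The exponent in our running time is a large constant, which we have not tried to optimize.

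\paragraph{Organization of the paper:} Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:results} states the results and discusses earlier work. Section~\ref{sec:balanced} describes the scaling that we use and shows that it makes the permanent stable under local errors. Section~\ref{sec:blocks} shows how to compress a totally positive block. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:pml} derives the applications.

\subsection{Overview of Techniques}

The permanent of $A$ is the coefficient of $z_1\cdots z_N$ in $\prod_i(A_i\cdot z)$, where the $A_i$ are the rows. If $A$ has rank $k$, this product is a polynomial in $k$ linear forms and can be expanded in time $N^{O(k)}$ \cite{Bar96}. We apply this idea locally and approximately.

Normalize the rows to be probability vectors. In a $\TP$ matrix they move from left to right. We cut them into maximal blocks in which the first and last rows overlap in mass at least $\delta=\mathrm{poly}(\epsilon/N)$. Up to negligible tails, each column then meets at most two blocks. Total positivity turns the overlap of the two extreme rows into a bound on the whole spectrum of a block: it behaves like a matrix of rank $O(\log(N/\delta))$.

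Logarithmic rank would by itself suggest only quasi-polynomial time. To do better, we expand the product of the rows of a block in its singular vectors, and keep a monomial only if the product of the corresponding singular values is at least inverse polynomial. Only polynomially many monomials survive. A dynamic program over the columns then combines the blocks.

The main difficulty is to control the error. The discarded terms have both signs, and the permanent may be as small as about $e^{-N}$. Moreover, global estimates such as the Sinkhorn permanent can lose a factor in every block, so they cannot certify a relative error $\epsilon$. We deal with this in two steps. First, we add one column and scale the columns so that all maximal subpermanents are nearly equal. In this scaling, the effect of errors in any set of blocks is bounded relative to the \emph{true} permanent, with no loss for the other blocks. Second, we prove a Cauchy estimate for the coefficient of $x_1\cdots x_m$ that has the correct exponential order in $m$. It bounds the truncation error in the norm that the first step requires.

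The scaling is itself defined by permanents. As in \cite{JSV04}, we find it by deforming a trivial matrix slowly into the input, using the estimates from each step to scale the next.

\section{Preliminaries}\label{sec:prelims}

We write $[N]=\{1,\dots,N\}$ and $\perm(A)=\sum_\sigma\prod_iA_{i\sigma(i)}$. The $i$th row of $A$ is $A_i$. For a vector $a$ we put $a(\ge j)=\sum_{l\ge j}a_l$, and define $a(>j)$, $a(\le j)$ and $a(<j)$ in the same way. The product $a\cdot z=\sum_ja_jz_j$ is bilinear, also for complex vectors. For a polynomial $g$, $g(\partial)$ is the corresponding differential operator, and $\partial_a=a\cdot\partial$. Logarithms are natural, and all implied constants are absolute.

\begin{defn}
For non-negative vectors write $a\preceq a'$ if $a_ja'_l\ge a_la'_j$ for all $j<l$. A non-negative matrix is $\TP$ if $A_i\preceq A_{i'}$ for all $i<i'$. A set of rows is a \emph{chain} if it can be ordered to form a $\TP$ matrix. The \emph{width} of a non-negative matrix is the least number of chains that partition its rows.
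\end{defn}

For positive vectors, $a\preceq a'$ says that $a'_j/a_j$ is non-decreasing in $j$. This relation is transitive, so a smallest partition of a positive matrix into chains can be found by bipartite matching. Positive row and column scalings preserve $\preceq$. By the Cauchy--Binet formula, so does multiplication on the right by a $\TP$ matrix.

\begin{lemma}\label{lem:lr}
Let $a\preceq a'$ be positive vectors.
\begin{enumerate}
\item For every $j$, $a'_j\,a(>j)\le a_j\,a'(>j)$.
\item If both are probability vectors, then $D(j)=a(\le j)-a'(\le j)$ is non-negative, and $\|a-a'\|_1=2\max_jD(j)$.
\item If $\mathcal F$ is a finite set of positive probability vectors $p\succeq a$, then for every $j^*$,
\[
\sum_{j<j^*}\max_{p\in\mathcal F}p_j\le\log\frac{a(\ge1)}{a(\ge j^*)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, sum the defining inequality over $l>j$. The second holds because $a_j-a'_j$ changes sign at most once, from positive to negative. For the third, the first part gives
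\[
p_j\le\frac{p_j}{p(\ge j)}\le\frac{a_j}{a(\ge j)}\le\log\frac{a(\ge j)}{a(>j)},
\]
and the sum telescopes.
\end{proof}

We also use the mirror image of the third part, obtained by reversing the order of the coordinates.

A real homogeneous polynomial $f$ of degree $d$ is \emph{hyperbolic} in direction $b_0$ if $f(b_0)>0$ and $t\mapsto f(tb_0+v)$ has only real roots for every real $v$. Its \emph{cone} is the connected component of $\{f\ne0\}$ that contains $b_0$. For example, a product of all the variables is hyperbolic, and its cone is the positive orthant.

\begin{lemma}[G\aa rding \cite{Gar59}; see also \cite{Ren06}]\label{lem:garding}
Let $f$ be hyperbolic of degree $d$ with cone $\Gamma$, and let $b\in\Gamma$.
\begin{enumerate}
\item For every real $v$ there are real $\mu_1,\dots,\mu_d$ with $f(tb+uv)=f(b)\prod_l(t+u\mu_l)$. Moreover $tb+uv\in\Gamma$ if and only if all the factors $t+u\mu_l$ are positive.
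\item If $d\ge2$, then $\partial_bf$ is hyperbolic in direction $b$, and its cone contains $\Gamma$.
\end{enumerate}
\end{lemma}

\subsection{Profile maximum likelihood}

Let $p$ be a distribution with support $[N]$. The profile $\phi$ of a sequence of $n$ samples records, for each $t\ge1$, the number $\phi_t$ of symbols that occur exactly $t$ times. We write $\PP(p,\phi)$ for the probability that $n$ independent samples from $p$ have profile $\phi$. A PML distribution maximizes this quantity over $p$.

Put $\phi_0=N-\sum_{t\ge1}\phi_t$. If $\phi_0<0$ the likelihood is zero. Otherwise let $f_1\le\dots\le f_N$ list the frequencies, with each $t\ge0$ repeated $\phi_t$ times. Then (see \cite[Section 2.1]{ACSS21})
\begin{equation}\label{eq:profile}
\PP(p,\phi)=\frac{n!}{\prod_jf_j!\,\prod_{t\ge0}\phi_t!}\;\perm(A^{p,\phi}),\qquad A^{p,\phi}_{ij}=p_i^{f_j}.
\end{equation}
The EM algorithm for PML \cite{OSS04} iterates the map
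\[
\mathrm{EM}(p)_i=\frac1n\sum_jf_j\Pr[\sigma(i)=j],
\]
where the permutation $\sigma$ has probability proportional to $\prod_iA^{p,\phi}_{i\sigma(i)}$. Since $n\,\mathrm{EM}(p)_i=\partial\log\PP(p,\phi)/\partial\log p_i$, the positive fixed points of this map are the stationary points of the likelihood in the open simplex.

\section{Results}\label{sec:results}

A \emph{$(1\pm\epsilon)$-approximation} of $Z\ge0$ is a rational number in $[(1-\epsilon)Z,(1+\epsilon)Z]$. Throughout, $0<\epsilon\le1/2$.

\begin{theorem}[FPTAS for totally positive matrices]\label{thm:main}
There is a deterministic algorithm that, given $\epsilon$ and a non-negative rational $N\times N$ matrix $A$ of width $q$ and bit size $\langle A\rangle$, computes a $(1\pm\epsilon)$-approximation of $\perm(A)$ in time
\[
(N/\epsilon)^{O(q)}\,\langle A\rangle^{O(1)} .
\]
In particular, the permanent of $\TP$ matrices has a deterministic FPTAS.
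\end{theorem}

A matrix with $k$ distinct rows has width at most $k$, but a matrix of width one can have rank $N$. The sorted profile matrix has width one, however many distinct frequencies there are.

\begin{theorem}[FPTAS for the profile likelihood]\label{thm:profile}
Given a profile $\phi$ of length $n$ and a distribution $p$ as a list of rationals, one can compute $(1\pm\epsilon)$-approximations of $\PP(p,\phi)$ and, when this is positive, of every coordinate of $\mathrm{EM}(p)$, deterministically and in time polynomial in $n$, $\langle p\rangle$ and $1/\epsilon$.
\end{theorem}

It follows that any candidate distribution, such as the approximate PML distribution of \cite{ACSS21}, can be improved to an approximate fixed point of EM without sampling.

\begin{cor}\label{cor:em}
Given $p^0$ with $\PP(p^0,\phi)>0$, one can find, deterministically and in time polynomial in $n$, $\langle p^0\rangle$ and $1/\epsilon$, a distribution $p$ with the same support such that $\PP(p,\phi)\ge\PP(p^0,\phi)$ and $\|\mathrm{EM}(p)-p\|_1\le\epsilon$.
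\end{cor}

Theorem~\ref{thm:main} also applies to several problems that have been studied for other reasons.

\begin{cor}\label{cor:apps}
Each of the following quantities has a deterministic FPTAS.
\begin{enumerate}
\item The value of a monomial symmetric polynomial, with exponents in unary, at a non-negative rational point.
\item The number of permutations with $\sigma(i)\in[a_i,b_i]$ for all $i$, where the sequences $(a_i)$ and $(b_i)$ are non-decreasing. These are the perfect matchings of a monotone bipartite graph.
\item The Mallows partition function $\sum_\sigma\theta^{\sum_i|i-\sigma(i)|^r}$, for $r\in\{1,2\}$, with $N$ in unary and a rational $\theta\in(0,1]$ as input.
\item The posterior probability that $\sigma(i)=j$, when $\sigma$ is a uniformly random permutation and the observations $X_{\sigma(i)}$ are independent given $\sigma$, with densities proportional to $e^{\theta_ix}$ with respect to a common measure on $\R$. Here the parameters $\theta_i$ and the observations are rationals of polynomial magnitude.
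\end{enumerate}
\end{cor}

The last item includes the Gaussian and Poisson models. It gives the weights of the optimal permutation invariant rule in compound decision theory \cite{GR09}.

\subsection{Related work}

\paragraph{Permanent approximations:} Exact computation is \#P-hard \cite{Val79}, and Jerrum, Sinclair and Vigoda \cite{JSV04} gave a randomized scheme for non-negative matrices. For general non-negative matrices, the deterministic polynomial time guarantee has improved from $e^N$ \cite{LSW00} to $2^{N/2}$ \cite{AR19}, then to a smaller base \cite{Ana26,NP26}, to $(1+\epsilon)^N$ \cite{DJ26} and to $e^{o(N)}$ \cite{KLM26}.

Deterministic algorithms with small relative error are known under structural assumptions. Exact algorithms exist for bounded rank \cite{Bar96} and bounded treewidth \cite{CP16}. For entries in a fixed positive interval, Barvinok \cite{Bar17} gave a quasi-polynomial scheme. Yi \cite{Yi26} made it fully polynomial, and allowed supports of minimum degree $(1/2+\gamma)N$. Mann \cite{Man26} treats matrices dominated by one permutation. None of these classes contains the $\TP$ matrices or the profile matrices.

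For monotone graphs, Dyer, Jerrum and M\"uller \cite{DJM17} proved rapid mixing of the switch chain of Diaconis, Graham and Holmes \cite{DGH01}. For Mallows models in the dense regime, Mukherjee \cite{Muk16} found the leading order of the log partition function. To our knowledge, no deterministic FPTAS was known for any problem in Corollary~\ref{cor:apps}.

We borrow several ideas. Expansion in few linear forms is from \cite{Bar96}. Learning the weights of near-perfect matchings along a deformation is from \cite{JSV04}. The induction in Lemma~\ref{lem:hyp} is in the style of Gurvits's proof of the van der Waerden inequality \cite{Gur08}. Gaussian integrals in which a linear term is cancelled by a factor like $(1+z)e^{-z}$, as in our Lemma~\ref{lem:cauchy}, are used in \cite{Yi26}.

\paragraph{Profile maximum likelihood:} Exact evaluation of the likelihood was studied in \cite{ADM10}. Vontobel \cite{Von12} proposed the Bethe approximation for it; see \cite{WV26} for a recent analysis on block matrices. Efficient algorithms with guarantees for the maximization problem appear in \cite{CSS19,ACSS21,ACSS20}, and an efficient estimator for higher accuracies appears in \cite{CJSS22}.

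\paragraph{Comparison to \cite{ACSS21}:} The best published deterministic polynomial time guarantee for the likelihood that we know of comes from \cite{ACSS21}. It is $\exp(O(k\log N))$ for a profile with $k$ distinct frequencies. That work uses the rank of the whole matrix and approximates the permanent by one convex program, which can also be optimized over $p$. We use the effective rank of blocks, and we keep enough terms in each block to remove the loss. Our algorithm is much slower than theirs.

\section{The permanent of balanced matrices}\label{sec:balanced}

In this section $B$ is a positive $N\times(N+1)$ matrix, and $Z_j=Z_j(B)$ is the permanent of $B$ with column $j$ deleted. For a set $Y$ of rows define
\[
h_Y(y)=\Big(\prod_{i\notin Y}\partial_{B_i}\Big)\,y_1\cdots y_{N+1}
=\sum_{|J|=|Y|+1}\perm\big(B[Y^c,J^c]\big)\prod_{j\in J}y_j .
\]
This polynomial describes how the other rows respond to the rows in $Y$. We write $\ell(y)=h_\emptyset(y)=\sum_jZ_jy_j$. The first lemma bounds every $h_Y$ in terms of $\ell$.

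\begin{lemma}\label{lem:hyp}
For every set $Y$ of $k$ rows and every $y\ge0$,
\[
h_Y(y)\le\frac{\ell(y)^{k+1}}{(k+1)!\,\prod_{i\in Y}\ell(B_i)} .
\]
\end{lemma}
\begin{proof}
List the rows as $b_2,\dots,b_{N+1}$, starting with those in $Y$. Put $f_{N+1}=y_1\cdots y_{N+1}$ and $f_{d-1}=\partial_{b_d}f_d$. Then $f_d$ has degree $d$, $f_{k+1}=h_Y$ and $f_1=\ell$. By Lemma~\ref{lem:garding} these polynomials are hyperbolic, with cones $\R_{>0}^{N+1}=\Gamma_{N+1}\subseteq\dots\subseteq\Gamma_1$. Let
\[
M_d=\sup\{f_d(y):y\in\Gamma_d,\ \ell(y)=1\},
\]
so that $M_1=1$. We show by induction on $d\ge2$ that $M_d\le M_{d-1}/(d\,\ell(b_d))$. The lemma then follows by homogeneity and continuity.

Fix $y\in\Gamma_d$ with $\ell(y)=1$. Put $b=b_d/\ell(b_d)$ and $v=y-b$. Then $\ell=1$ on the line $b+uv$. With the numbers $\mu_l$ of Lemma~\ref{lem:garding},
\[
f_d(b+uv)=f_d(b)\prod_l(1+u\mu_l),\qquad
\partial_bf_d(b+uv)=f_d(b)\sum_l\prod_{l'\ne l}(1+u\mu_{l'}).
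\]
Let $U$ be the open interval on which all the factors $1+u\mu_l$ are positive. It contains $0$ and $1$, and $b+uv\in\Gamma_d\subseteq\Gamma_{d-1}$ for $u\in U$. Hence the second expression is at most $M_{d-1}/\ell(b_d)<\infty$ on $U$.

If some $\mu_l$ were non-zero and all the non-zero ones had the same sign, the second expression would be unbounded on $U$. So either all $\mu_l$ vanish, or $U$ is bounded and the first expression vanishes at its ends. In both cases the first expression attains its maximum over $U$ at some $u^*$. At $w=b+u^*v$ we have $\partial_vf_d(w)=0$. Euler's identity now gives
\[
d\,f_d(y)\le d\,f_d(w)=\partial_wf_d(w)=\partial_bf_d(w)\le M_{d-1}/\ell(b_d).\qedhere
\]
\end{proof}

\begin{defn}
The matrix $B$ is \emph{balanced} if its rows sum to one and $\max_jZ_j\le e^{1/N}\min_jZ_j$. In that case we write $Z=\max_jZ_j$.
\end{defn}

For a balanced matrix, $\ell(y)\le Z\|y\|_1$ and $\ell(B_i)\ge e^{-1/N}Z$. The coefficients of $h_Y$ are non-negative. So Lemma~\ref{lem:hyp} gives, for all $y\in\C^{N+1}$ and $|Y|=k$,
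\begin{equation}\label{eq:growth}
|h_Y(y)|\le h_Y(|y_1|,\dots,|y_{N+1}|)\le eZ\,\frac{\|y\|_1^{k+1}}{(k+1)!}\le eZ\,e^{\|y\|_1}.
\end{equation}
We measure errors in the norm that is dual to this bound.

\begin{defn}
For a polynomial $g$ in $z_1,\dots,z_{N+1}$, let $\|g\|_*$ be the supremum of $|g(\partial)F(0)|$ over all complex polynomials $F$ with $|F(y)|\le e^{\|y\|_1}$ on $\C^{N+1}$. For a set $J$ of columns, $g|_J$ is obtained from $g$ by setting $z_j=0$ for all $j\notin J$.
\end{defn}

\begin{lemma}\label{lem:norm}
We have $\|z_j\|_*\le e$, $\ \|g|_J\|_*\le\|g\|_*$, and $\|gg'\|_*\le\|g\|_*\|g'\|_*$.
\end{lemma}
\begin{proof}
The first bound is Cauchy's estimate on the unit circle. The second holds because $g|_J(\partial)F(0)=g(\partial)(F|_J)(0)$. For the third, $|F(y+x)|\le e^{\|y\|_1}e^{\|x\|_1}$ implies $|g'(\partial)F(y)|\le\|g'\|_*e^{\|y\|_1}$. Now apply $g(\partial)$.
\end{proof}

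We can now show that local errors only add up.

\begin{lemma}[Stability]\label{lem:stable}
Let $B$ be balanced and $\delta\le1/N$. Partition the rows into non-empty sets $Y_k$, and put $g_k(z)=\prod_{i\in Y_k}(B_i\cdot z)$. Suppose that every row in $Y_k$ has mass at most $2\delta$ outside a set $J_k$ of columns, and that $\|\tilde g_k-g_k\|_*\le\delta$. Let $\tilde Z_j$ be the coefficient of $\prod_{l\ne j}z_l$ in $\prod_k\tilde g_k|_{J_k}$. Then
\[
|\tilde Z_j-Z_j|\le100N\delta\,Z_j\qquad\text{for all }j.
\]
\end{lemma}
\begin{proof}
Obtain $B^\circ$ from $B$ by setting $B_{il}=0$ whenever $i\in Y_k$ and $l\notin J_k$. Define $Z_j^\circ$ and $h_Y^\circ$ from $B^\circ$. Apply \eqref{eq:growth} with $Y=\{i\}$ and with $y$ the indicator of $\{j,l\}$. It shows that the permanent of $B$ without row $i$ and columns $j,l$ is at most $2eZ$. Summing over the deleted entries gives $0\le Z_j-Z^\circ_j\le4eN\delta Z$.

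Let $\Delta_k=(\tilde g_k-g_k)|_{J_k}$. For a set $X$ of indices let $Y(X)=\bigcup_{k\in X}Y_k$. Expanding the product of the polynomials $g_k|_{J_k}+\Delta_k$ gives
\[
\tilde Z_j-Z_j^\circ=\sum_{X\ne\emptyset}\Big(z_j\prod_{k\in X}\Delta_k\Big)(\partial)\,h^\circ_{Y(X)}(0).
\]
The coefficients of $h_Y^\circ$ lie between zero and those of $h_Y$, so $|h^\circ_Y(y)|\le eZe^{\|y\|_1}$. By Lemma~\ref{lem:norm}, the term for $X$ has modulus at most $e^2Z\delta^{|X|}$. The sum is therefore at most $e^2Z((1+\delta)^N-1)\le2e^2N\delta Z$. Finally, $Z\le eZ_j$ and $e(4e+2e^2)<100$.
\end{proof}

\section{Low effective rank of totally positive blocks}\label{sec:blocks}

In this section we construct the polynomials $\tilde g_k$. Fix $0<\delta\le1/3$ and put $\Lambda=\log(N/\delta)>1$.

\begin{defn}
A \emph{$\delta$-block} is a positive $\TP$ matrix $T$ with $m\le N$ rows and $N+1$ columns, whose rows sum to one, and which has a column $j^*$ with $T_1(\ge j^*)\ge\delta$ and $T_m(\le j^*)\ge\delta$.
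\end{defn}

A set $\cA$ of non-negative integer vectors is \emph{down-closed} if $0\le\beta\le\alpha\in\cA$ implies $\beta\in\cA$ for integer vectors $\beta$.

\begin{theorem}[Compression of a block]\label{thm:compress}
Let $T$ be a rational $\delta$-block and $g(z)=\prod_i(T_i\cdot z)$. In deterministic time $e^{O(\Lambda)}\langle T\rangle^{O(1)}$ one can compute rational linear forms $L_1,\dots,L_R$ with $R\le m$, a down-closed set $\cA\subseteq\mathbb Z_{\ge0}^R$ of size $e^{O(\Lambda)}$, and a rational polynomial $P$ with exponents in $\cA$, such that
\[
\|g-P(L_1,\dots,L_R)\|_*\le\delta .
\]
\end{theorem}

\subsection{The spectrum of a block}

Let $c_j=\sum_iT_{ij}$, so that $\sum_jc_j=m$. Define $C_{ij}=T_{ij}/\sqrt{c_j}$ and $K=CC^\top$. The matrix $K$ has positive entries, and it is positive semidefinite, doubly stochastic and $\TP$. Let $1=\lambda_1\ge\dots\ge\lambda_m\ge0$ be its eigenvalues. We first bound those that are close to one.

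\begin{lemma}\label{lem:top}
We have $\prod_{l\ge2}(1-\lambda_l)\ge\delta^2$.
\end{lemma}
\begin{proof}
Assume $m\ge2$. For $t<m$ let $D_t$ be the determinant of the leading $t\times t$ submatrix of $I-K$, with $D_0=1$. Fix $1\le t<m$ and let $H$ be the inverse of that submatrix. Its Neumann series shows that $H$ has non-negative entries. Moreover,
\[
\frac{D_{t-1}}{D_t}=H_{tt}=1+\sum_{i\le t}H_{ti}K_{it},\qquad \sum_{i\le t}H_{ti}\,K_i(>t)=1 .
\]
The last identity holds because the row sums of the submatrix are the numbers $K_i(>t)$. By Lemma~\ref{lem:lr}(1), $K_{it}\le K_i(>t)\,K_{1t}/K_1(>t)$. Hence $D_{t-1}/D_t\le K_1(\ge t)/K_1(>t)$. Multiplying over $t$ gives $D_{m-1}\ge K_{1m}$.

The matrix $I-K$ is a graph Laplacian. The matrix-tree theorem and the Cauchy--Schwarz inequality give
\[
\prod_{l\ge2}(1-\lambda_l)=mD_{m-1}\ge\Big(\sum_jc_j\Big)\sum_j\frac{T_{1j}T_{mj}}{c_j}\ge\Big(\sum_j\min(T_{1j},T_{mj})\Big)^2 .
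\]
The ratio $T_{mj}/T_{1j}$ is non-decreasing. If it is at least one at $j^*$, the last sum is at least $T_1(\ge j^*)$. Otherwise it is at least $T_m(\le j^*)$. Both are at least $\delta$.
\end{proof}

Next we show that the small eigenvalues decay.

\begin{lemma}\label{lem:tail}
We have $\sum_l\lambda_l^{3/4}=O(\Lambda)$.
\end{lemma}
\begin{proof}
Put $\rho_j=\max_iT_{ij}$ and $\tau_i=\max_jT_{ij}/c_j$. We claim that
\begin{equation}\label{eq:maxima}
\sum_j\rho_j\le3\Lambda,\qquad\sum_i\tau_i\le4\Lambda .
\end{equation}
Lemma~\ref{lem:lr}(3) with $a=T_1$ gives $\sum_{j<j^*}\rho_j\le\log(1/\delta)$. Its mirror image with $a=T_m$ gives the same bound for $j>j^*$, and $\rho_{j^*}\le1$. This proves the first claim.

For the second, let $a_i=T_i(\le j^*)$. For each $j\ge j^*$ the probability vector $(T_{ij}/c_j)_{i\in[m]}$ is $\succeq a$, because $T$ is $\TP$. Since $a(\ge1)\le m$ and $a_m\ge\delta$, Lemma~\ref{lem:lr}(3) gives
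\[
\sum_{i}\max_{j\ge j^*}\frac{T_{ij}}{c_j}\le1+\log\frac m\delta\le2\Lambda .
\]
The columns $j\le j^*$ are symmetric, so \eqref{eq:maxima} holds.

Now assign to row $i$ the number $\psi_i=\sum_j\rho_j\,T_i(\le j)\in[0,3\Lambda]$. For $i<i'$ let $D(j)=T_i(\le j)-T_{i'}(\le j)\ge0$. Since $D(j)-D(j-1)\le\rho_j$, we have $D(j)^2-D(j-1)^2\le2\rho_jD(j)$. Summing and using Lemma~\ref{lem:lr}(2),
\begin{equation}\label{eq:holder}
\|T_i-T_{i'}\|_1^2=4\max_jD(j)^2\le8(\psi_i-\psi_{i'}).
\end{equation}

Given an integer $t\ge1$, divide $[0,3\Lambda]$ into $t$ equal intervals and group the rows by the interval that contains $\psi_i$. Replace each row $i$ of $C$ by a row $i'$ that minimizes $\tau$ in its group, using one such row per group. The new matrix has rank at most $t$. By \eqref{eq:holder},
\[
\|C_i-C_{i'}\|_2^2=\sum_j\frac{(T_{ij}-T_{i'j})^2}{c_j}\le\tau_i\|T_i-T_{i'}\|_1\le\tau_i\sqrt{24\Lambda/t}.
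\]
The Eckart--Young theorem and \eqref{eq:maxima} give $\sum_{l>t}\lambda_l\le20\Lambda^{3/2}t^{-1/2}$. Thus $\lambda_{2t}\le20(\Lambda/t)^{3/2}$ whenever $2t\le m$. So $\lambda_l^{3/4}=O(\min\{1,(\Lambda/l)^{9/8}\})$, and the sum of these bounds is $O(\Lambda)$.
\end{proof}

\subsection{Compressing a block}

We need the following estimate. Its proof is in Section~\ref{sec:missing}.

\begin{lemma}\label{lem:cauchy}
There is an absolute constant $\kappa$ with the following property. Let $M$ be a real symmetric $m\times m$ matrix with eigenvalues in $[0,1)$. If a polynomial $G$ satisfies $|G(x)|\le\exp(x^*Mx/2)$ on $\C^m$, then
\[
|\partial_1\cdots\partial_mG(0)|\le e^{-m/2}\det(I-M)^{-\kappa}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
We first work with exact real numbers. Take a singular value decomposition $C=\sum_{l\le R}\sqrt{\lambda_l}\,u_lv_l^\top$, where $R$ is the rank. Define
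\[
s_l=e^{-2/m}\sqrt{\lambda_l},\qquad L_l(z)=s_l\sum_jv_{lj}\sqrt{c_j}\,z_j .
\]
Then
\begin{equation}\label{eq:expand}
g=e^2\prod_{i=1}^m\Big(\sum_lu_{li}L_l\Big)=\sum_\alpha a_\alpha L^\alpha,
\end{equation}
where the $a_\alpha$ are obtained by expanding formally in the $L_l$. We claim that
\begin{equation}\label{eq:det}
\prod_l(1-s_l^{3/2})^{-1}=e^{O(\Lambda)}.
\end{equation}
The factor with $l=1$ is $O(m)$. The factors with $\lambda_l\le1/2$ are $\exp(O(\lambda_l^{3/4}))$, and Lemma~\ref{lem:tail} bounds their product. For the others, $1-s_l^{3/2}\ge\frac34(1-\lambda_l)\ge(1-\lambda_l)^2$, and Lemma~\ref{lem:top} applies.

Since $m\log(1/s_l)\ge2$, we can choose positive integers $w_l$ with
\begin{equation}\label{eq:weights}
\tfrac m4\log(1/s_l)\le w_l\le m\log(1/s_l).
\end{equation}
For a threshold $W=O(m\Lambda)$ chosen below, let $\cA=\{\alpha:w\cdot\alpha\le W\}$, and let $P$ consist of the terms of \eqref{eq:expand} with $\alpha\in\cA$.

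\textbf{Size.} The set $\cA$ is down-closed. By \eqref{eq:weights} and \eqref{eq:det},
\[
|\cA|\le\sum_{\alpha\ge0}e^{8(W-w\cdot\alpha)/m}\le e^{8W/m}\prod_l(1-s_l^2)^{-1}=e^{O(\Lambda)}.
\]
To compute $P$, multiply the $m$ factors in \eqref{eq:expand} one at a time, discarding the monomials outside $\cA$ after each step.

\textbf{Error.} For a complex number $\zeta$ with $|\zeta|=e^{1/(4m)}$ put
\[
g_\zeta=e^2\prod_i\Big(\sum_lu_{li}\zeta^{w_l}L_l\Big)=\sum_\alpha\zeta^{w\cdot\alpha}a_\alpha L^\alpha .
\]
Let $F$ be a polynomial with $|F(y)|\le e^{\|y\|_1}$. By the chain rule, $g_\zeta(\partial)F(0)$ equals $e^2\,\partial_{x_1}\cdots\partial_{x_m}F(y(x))$ at $x=0$, where
\[
y(x)_j=\sqrt{c_j}\sum_lv_{lj}\,s_l\zeta^{w_l}\,(u_l\cdot x).
\]
By \eqref{eq:weights}, $|s_l\zeta^{w_l}|^2\le s_l^{3/2}$. Use $\sqrt c\,|t|\le(c+|t|^2)/2$, the identity $\sum_jc_j=m$, and the orthonormality of the $v_l$. This gives
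\[
\|y(x)\|_1\le\frac m2+\frac12x^*Mx,\qquad M=\sum_ls_l^{3/2}u_lu_l^\top .
\]
So Lemma~\ref{lem:cauchy} applies to $G(x)=e^{-m/2}F(y(x))$. The two exponential factors in $m$ cancel, and \eqref{eq:det} gives
\[
\|g_\zeta\|_*\le e^2\det(I-M)^{-\kappa}=e^{O(\Lambda)}.
\]
By Cauchy's formula in $\zeta$, the sum of the terms of \eqref{eq:expand} with $w\cdot\alpha=t$ has norm at most $e^{O(\Lambda)}e^{-t/(4m)}$. Summing over $t>W$ gives $\|g-P(L)\|_*\le e^{O(\Lambda)}e^{-W/(4m)}$. This is at most $\delta/2$ when $W$ is a sufficiently large constant multiple of $m\Lambda$.

\textbf{Precision.} Standard algorithms compute, in time polynomial in $\langle T\rangle$ and $b$, rational data within $2^{-b}$ of an exact singular value decomposition of some matrix $C'$ with $\|C'-C\|_2\le2^{-b}$. Singular values below this precision may be dropped. By Weyl's inequality, \eqref{eq:det} remains true for $C'$ once $b$ is a large multiple of $\Lambda$. Also, \eqref{eq:weights} leaves room to choose the $w_l$ from approximate values. So the argument above applies to $C'$, with the same numbers $c_j$.

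Passing from $C$ to $C'$, and then rounding all the data with $\cA$ fixed, changes the coefficients of $g$ and of $P(L)$ in the variables $z$ by at most $(2N)^{O(N)}2^{-b}$ in total. A monomial of degree $m$ has norm at most $e^m$ by Lemma~\ref{lem:norm}. Hence some $b=O(N\log(2N)+\Lambda)$ makes the additional error at most $\delta/2$.
\end{proof}

\subsection{Missing proofs}\label{sec:missing}

It remains to prove Lemma~\ref{lem:cauchy}. We treat the large eigenvalues of $M$ by a Gaussian integral, and the small ones by the following representation.

\begin{lemma}\label{lem:measure}
Let $\varphi$ be an entire function with $|\varphi(z)|\le e^{|z|^2/2}$, and let $s=2500$. There is a complex measure $\nu$ on $\C$ such that, for all $z\in\C$,
\[
\varphi(z)=\int e^{xz}\,d\nu(x),\qquad\int|e^{xz}|\,d|\nu|(x)\le e^{s|z|^2}.
\]
\end{lemma}
\begin{proof}
After multiplying by a phase we may assume that $a=\varphi(0)\in[0,1]$. Cauchy's estimate gives $|\varphi'(0)|\le\sqrt e$. On the unit disc, the Schwarz lemma gives $|\varphi(z)-a|\le3|z|$ and $|\varphi(z)-a-\varphi'(0)z|\le5|z|^2$, and also $|\varphi(z)|\le1+|z|^2$. Together with the trivial bounds for $|z|\ge1$, this shows that for all $z$,
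\begin{equation}\label{eq:schwarz}
|\varphi(z)-a|\le3|z|e^{|z|^2/2},\qquad a+\re(\varphi'(0)z)\le1+6|z|^2 .
\end{equation}

Let $\gamma_s$ be the measure on $\C$ with density $e^{-|x|^2/s}/(\pi s)$. The integral $\int\bar x^kx^l\,d\gamma_s$ equals $k!\,s^k$ if $k=l$, and zero otherwise. So the integral of $(\varphi(\bar x/s)-a)e^{xz}$ against $\gamma_s$ is $\varphi(z)-a$. If the first factor is conjugated, the integral is zero. Also $\int e^{xz}\,d\gamma_{2s}=1$. Therefore the real measure
\[
\nu=a\,\gamma_{2s}+2\re\big(\varphi(\bar x/s)-a\big)\,\gamma_s
\]
represents $\varphi$. Write $\nu=(a+\theta(x))\gamma_{2s}$. By \eqref{eq:schwarz},
\[
|\theta(x)|\le\frac{12|x|}{s}\exp\Big(\frac{|x|^2}{2s^2}-\frac{|x|^2}{2s}\Big)\le\frac{12}{\sqrt s}\le\frac14 .
\]

Note that $\int|e^{xz}|\,d\gamma_{2s}=e^{s|z|^2/2}$. If $a\le3/4$, then $|\nu|\le\gamma_{2s}$ and we are done. Otherwise $0\le\nu\le\frac54\gamma_{2s}$. Put $t=\re(xz)$. Since $e^t-1-t\ge0$, the second bound in \eqref{eq:schwarz} gives
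\[
\int e^t\,d\nu=a+\re(\varphi'(0)z)+\int(e^t-1-t)\,d\nu\le1+6|z|^2+\tfrac54\big(e^{s|z|^2/2}-1\big)\le e^{s|z|^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cauchy}]
Let $s$ be as in Lemma~\ref{lem:measure}. Call an eigenvalue $\mu$ of $M$ \emph{large} if $\mu>1/(4s)$. Let $\Pi$ be the real orthogonal projection onto the eigenvectors with large eigenvalues, and put $\Pi'=I-\Pi$ and $M'=M\Pi'$.

Let $\xi$ be a standard complex Gaussian vector in the complex range of $\Pi$, so that $\E\,\xi\xi^*=\Pi$. For a polynomial $f$ in one variable and a standard complex Gaussian $\xi_0$, we have $f^{(k)}(0)=\E\,\bar\xi_0^{\,k}f(\xi_0)$. Applying this along each large eigenvector gives
\begin{equation}\label{eq:gauss}
\partial_1\cdots\partial_mG(0)=\E\Big[\Big(\prod_i\big(\bar\xi_i+(\Pi'\partial)_i\big)G\Big)(\xi)\Big].
\end{equation}

Fix $\xi$ and define
\[
\varphi_i(z)=(\bar\xi_i+z)\exp\Big(-\xi_iz+\frac{1-|\xi_i|^2}{2}\Big).
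\]
The inequality $|t|\le e^{(|t|^2-1)/2}$ at $t=\bar\xi_i+z$ gives $|\varphi_i(z)|\le e^{|z|^2/2}$. Let $\nu$ be the product of the measures that Lemma~\ref{lem:measure} provides for $\varphi_1,\dots,\varphi_m$. If $z$ is in the range of $\Pi'$, then $\xi\cdot z=0$, and so
\[
\prod_i(\bar\xi_i+z_i)=e^{(\|\xi\|_2^2-m)/2}\prod_i\varphi_i(z_i)=e^{(\|\xi\|_2^2-m)/2}\int e^{x\cdot z}\,d\nu(x).
\]
Since $G$ is a polynomial and $\nu$ has all moments, we may substitute $z=\Pi'\partial$ and use Taylor's formula. The expression inside the expectation in \eqref{eq:gauss} becomes
\[
e^{(\|\xi\|_2^2-m)/2}\int G(\xi+\Pi'x)\,d\nu(x).
\]

By hypothesis, $|G(\xi+\Pi'x)|\le e^{\xi^*M\xi/2}e^{x^*M'x/2}$. Let $\omega\in\C^m$ have independent $\mathcal N(0,1)$ real and imaginary parts. Then
\[
\int e^{x^*M'x/2}\,d|\nu|=\E_\omega\int\big|e^{x\cdot M'^{1/2}\omega}\big|\,d|\nu|\le\E_\omega\,e^{s\,\omega^*M'\omega}=\det(I-2sM')^{-1}.
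\]
Taking the expectation over $\xi$, we obtain
\[
|\partial_1\cdots\partial_mG(0)|\le e^{-m/2}\prod_{\mu\text{ large}}\frac2{1-\mu}\ \prod_{\mu\text{ not large}}\frac1{1-2s\mu}.
\]
For large $\mu$ we have $2\le e^{4s\mu}$, and for the others $(1-2s\mu)^{-1}\le e^{4s\mu}$. Since $e^{\mu}\le(1-\mu)^{-1}$, the lemma holds with $\kappa=4s+1$.
\end{proof}

\section{The approximation scheme}\label{sec:alg}

\subsection{The algorithm for balanced matrices}

We first show that the blocks can be chosen so that few of them meet in any column.

\begin{lemma}\label{lem:partition}
Let $B$ be a positive $N\times(N+1)$ matrix of width at most $q$ whose rows sum to one, and let $\delta\le1/3$. In polynomial time one can partition its rows into $\delta$-blocks $Y_k$ and find intervals $J_k$ of columns such that:
\begin{enumerate}
\item every row in $Y_k$ has mass at most $2\delta$ outside $J_k$;
\item every column lies in at most $2q$ of the intervals.
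\end{enumerate}
\end{lemma}
\begin{proof}
Find a partition into at most $q$ chains, and treat each chain separately. Number its rows in order, and define
\[
l_i=\min\{j:B_i(\le j)\ge\delta\},\qquad r_i=\max\{j:B_i(\ge j)\ge\delta\}.
\]
We have $l_i\le r_i$, and both sequences are non-decreasing by Lemma~\ref{lem:lr}(2).

Let $a$ be the first row not yet assigned, and let $b$ be the last row with $l_b\le r_a$. The rows $a,\dots,b$ form a $\delta$-block, with $j^*=r_a$. Give it the interval $[l_a,r_b]$ and repeat. The first property follows from monotonicity.

If the next two blocks start at rows $a'$ and $a''$, then $l_{a''}>r_{a'}\ge r_b$. So the intervals of non-consecutive blocks of a chain are disjoint, which proves the second property.
\end{proof}

\begin{theorem}\label{thm:balanced}
Given a balanced rational matrix $B$ of width at most $q$ and a rational $0<\delta\le1/(3N)$, one can compute every $Z_j(B)$ with relative error at most $100N\delta$, deterministically and in time $(N/\delta)^{O(q)}$ times a polynomial in the input size.
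\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:partition}, and then Theorem~\ref{thm:compress} to each block. This gives polynomials $\tilde g_k=P_k(L_{k,1},L_{k,2},\dots)$ with exponent sets $\cA_k$. By Lemma~\ref{lem:stable}, it suffices to compute the numbers $\tilde Z_j$ exactly.

Regard $P_k$ as a polynomial in its own variables $t_{k,1},t_{k,2},\dots$. For each column $l$ define
\[
\mathcal D_l=\sum_{k:\,l\in J_k}\ \sum_r\frac{\partial L_{k,r}}{\partial z_l}\,\frac{\partial}{\partial t_{k,r}} .
\]
By the chain rule, $\tilde Z_j$ is the value at $t=0$ of $\big(\prod_{l\ne j}\mathcal D_l\big)\prod_kP_k$.

We evaluate this in one pass over $l=1,\dots,N+1$, starting from the polynomial $1$. At column $l$ we do three things, in order:
\begin{enumerate}
\item multiply by every $P_k$ whose interval starts at $l$;
\item apply $\mathcal D_l$, unless $l=j$;
\item set to zero the variables of every block whose interval ends at $l$.
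\end{enumerate}
This is correct because $\mathcal D_l$ does not involve the variables of block $k$ when $l\notin J_k$.

At any time, the current polynomial involves at most $2q$ blocks. Its exponents lie in the product of their sets $\cA_k$, because these sets are down-closed. So it has $(N/\delta)^{O(q)}$ coefficients. The rounded data from Theorem~\ref{thm:compress} can be taken to have a common power of two as denominator, and then all coefficients have polynomial bit size.
\end{proof}

\subsection{Combining everything together}

It remains to find a scaling that makes the input balanced. If the support of $A$ has no perfect matching, we output zero. Otherwise we clear denominators, so that $A$ has integer entries and $\perm(A)\ge1$.

Let $A^+$ be $A$ with a zero column appended. For $0<\eta\le1$, let $G_\eta$ be the $(N+1)\times(N+1)$ matrix with entries $\eta^{|j-l|}$. It is $\TP$, since $|j-l|+|j'-l'|\le|j-l'|+|j'-l|$ for $j<j'$ and $l<l'$. Hence
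\[
A(\eta)=A^+G_\eta
\]
is positive and has width at most $q$. Write $Z_j(\eta)=Z_j(A(\eta))$. This is a polynomial in $\eta$ of degree at most $N^2$ with non-negative coefficients, and
\[
Z_j(1)=S:=N!\prod_iA_i(\ge1),\qquad Z_{N+1}(0)=\perm(A).
\]

\begin{algorithm}[ht]
\caption{Approximating the permanent}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\eta=1$, $\delta=\epsilon/(1000N^2)$, and $\hat Z_j=S$ for all $j$.
\While{$\eta>\epsilon/(4S)$}
\State Replace $\eta$ by $\eta\,(1-1/(8N^3))$.
\State Multiply column $j$ of $A(\eta)$ by $\hat Z_j$, for each $j$. Normalize the rows, and call the result $B$.
\State Estimate all $Z_j(B)$ by Theorem~\ref{thm:balanced}.
\State Undo the scalings and round to relative precision $\delta$, to get new estimates $\hat Z_j$ of $Z_j(\eta)$.
\EndWhile
\State \Return $\hat Z_{N+1}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
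We show that Algorithm~\ref{alg:main} maintains the invariant
\[
|\log(\hat Z_j/Z_j(\eta))|\le\epsilon/(4N)\qquad\text{for all }j.
\]
It holds at the start. When $\eta$ is decreased, each $Z_j(\eta)$ is multiplied by a factor between $(1-1/(8N^3))^{N^2}\ge e^{-1/(4N)}$ and $1$. So the new ratios $Z_j(\eta)/\hat Z_j$ lie in $[e^{-1/(2N)},e^{1/(4N)}]$.

The numbers $Z_j(B)$ are proportional to these ratios, so $B$ is balanced. Theorem~\ref{thm:balanced} estimates them with relative error at most $\epsilon/(10N)$. After rounding, the invariant holds again.

When the loop ends,
\[
\perm(A)\le Z_{N+1}(\eta)\le\perm(A)+\eta S\le(1+\epsilon/4)\perm(A).
\]
So the output is within a factor $e^{\epsilon/2}$ of $\perm(A)$, and is a $(1\pm\epsilon)$-approximation. There are $O(N^3\log(S/\epsilon))$ iterations. Since $\eta^{N^2}S\le Z_j(\eta)\le S$, all the numbers involved have polynomial bit size. The running time follows from Theorem~\ref{thm:balanced}.
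\end{proof}

\section{Implications for profile likelihood}\label{sec:pml}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Discard the symbols of probability zero, and sort the rest so that $p_1\le\dots\le p_N$. For $i<i'$ the ratio $(p_{i'}/p_i)^{f_j}$ is non-decreasing in $j$, so $A^{p,\phi}$ is $\TP$. Its bit size is polynomial in $n$ and $\langle p\rangle$. Theorem~\ref{thm:main} and \eqref{eq:profile} give the likelihood.

Every submatrix of a $\TP$ matrix is $\TP$. The probability $\Pr[\sigma(i)=j]$ equals $A^{p,\phi}_{ij}$ times the permanent without row $i$ and column $j$, divided by $\perm(A^{p,\phi})$. So we can approximate each of these probabilities, and hence their non-negative combination $\mathrm{EM}(p)_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:em}]
Let $\eta=\epsilon^2/100$, and let $p$ be the current distribution. Use Theorem~\ref{thm:profile}, add a small uniform component and round. This gives a positive distribution $p'$ with $O(\log(N/\epsilon))$ bits per entry and $p'\ge e^{-\eta}\,\mathrm{EM}(p)$ in every coordinate. In particular, $\|p'-\mathrm{EM}(p)\|_1\le2\eta$.

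If $\|p'-p\|_1\le\epsilon/2$, return $p$. Otherwise $\|\mathrm{EM}(p)-p\|_1\ge\epsilon/3$, and the inequalities of Jensen and Pinsker give
\[
\log\frac{\PP(p',\phi)}{\PP(p,\phi)}\ge n\sum_i\mathrm{EM}(p)_i\log\frac{p'_i}{p_i}\ge n\Big(\frac{\epsilon^2}{18}-\eta\Big)\ge\frac{\epsilon^2}{25}.
\]
In this case replace $p$ by $p'$ and repeat. The likelihood is at most one, and $\log(1/\PP(p^0,\phi))$ is polynomially bounded. So the number of steps is polynomial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
The monomial symmetric polynomial with exponents $f_j$ equals $\perm(x_i^{f_j})$ divided by the factorials of the multiplicities of the exponents. Zero coordinates can be discarded, and the sorted matrix is $\TP$ as above.

For the second item, take the $0$--$1$ matrix of the intervals. If $i<i'$, $j<l$, $l\in[a_i,b_i]$ and $j\in[a_{i'},b_{i'}]$, then both intervals contain both $j$ and $l$. So this matrix is $\TP$.

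For the third item, the matrix $(\theta^{|i-j|^r})$ is $\TP$ because $|x|^r$ is convex.

For the last item, the posterior probabilities are given by permanents of the sorted matrix $(e^{\theta_iX_j})$ and its submatrices. These are positive and $\TP$, but may be irrational. Round each entry up to a rational within a factor $1+\eta$, and multiply entry $(i,j)$ by $(1+\eta)^{2ij}$. This makes every $2\times2$ minor non-negative again, and changes each permanent by a factor $e^{O(N^3\eta)}$. Take $\eta$ to be a small constant multiple of $\epsilon/N^3$.
\end{proof}

\end{document}
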